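# PÓLYA TREES AND DIRICHLET MEANS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $P$ be the random distribution generated by a binary tree of Pólya urns in which every urn initially weighs at least as much as the color leading to it. This includes the standard Dubins–Freedman distribution, all Pólya trees with nondecreasing level parameters, and their posteriors. We show that every almost surely finite linear functional of $P$ has the law of the mean of a Dirichlet process, whose parameter is obtained by a recursion on the tree. Consequently, this law is unimodal when the root urn has weight at least 2. When the expected distribution has no atoms, the law of the integral of a nondecreasing function determines that function almost everywhere. As an application, we identify the law of the first moment of the Dubins–Freedman distribution. Its density is infinitely differentiable and is analytic at no point of $[0,1]$.

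## 1. INTRODUCTION

Place an urn at each finite word $\sigma\in\{0,1\}^*$. The urn at $\sigma$ holds weight $a_{\sigma0}>0$ of color 0 and weight $a_{\sigma1}>0$ of color 1. A particle starts at the empty word. At each urn it draws a color with probability proportional to weight, adds one unit of that color, and moves to the corresponding child. Its path is a point of $\Omega=\{0,1\}^{\mathbb N}$, which may be read as the dyadic expansion of a number in $[0,1]$.

The paths of successive particles are exchangeable. Their directing measure $P$ is a *Pólya tree*: if $[\sigma]$ is the set of paths beginning with $\sigma$, then the ratios
$$V_\sigma=P[\sigma0]/P[\sigma]$$
are independent, and $V_\sigma$ has the Beta$(a_{\sigma0},a_{\sigma1})$ law. Mauldin and Williams (1990) proved this when all weights are 1, in which case $P$ is the standard random distribution of Dubins and Freedman (1967). For the general case, see Mauldin, Sudderth and Williams (1992).

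Mauldin and Williams used the urns to show that the first moment of their random distribution has variance $1/40$. We ask for its whole law, and more generally for the law of $\int g\,dP$. For the Dirichlet process this problem was solved by Cifarelli and Regazzini (1990). Their solution is a form of the Markov–Krein correspondence; see Diaconis and Kemperman (1996) and Kerov (1998). Lijoi and Prünster (2009) survey its extensions to other priors. For infinite Pólya trees other than the Dirichlet process, we know of no corresponding result. Hill and Monticino (1998) introduced a different construction of random distributions in order to control the law of the mean.

Write $\theta_\sigma=a_{\sigma0}+a_{\sigma1}$ for the total weight of the urn at $\sigma$, and $\theta=\theta_\varnothing$. Our assumption is

$$a_\sigma\le\theta_\sigma\qquad\text{for every }\sigma\ne\varnothing.\tag{S}$$

Equality throughout gives the Dirichlet process. Condition (S) also holds if $a_\sigma$ is a nondecreasing function of the length $|\sigma|$, as in the Dubins–Freedman case and in the customary choice $a_\sigma=c|\sigma|^2$ of Lavine (1992). It is preserved by sampling.

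Our main theorem says that, under (S), each random variable $\int g\,dP$ has the law of the mean of a Dirichlet process of total mass $\theta$. This holds even though $P$ may be continuous, while a Dirichlet process is discrete. The Dirichlet parameter depends nonlinearly on $g$, and we obtain it by a recursion rather than in closed form. The formulas of Cifarelli and Regazzini then apply. We also show that (S) is necessary for the conclusion to hold in every subtree. Finally, we invert the map from nondecreasing functions $g$ to laws, when the expected distribution has no atoms.

Two facts drive the recursion. The first is that Stieltjes transforms of suitable orders multiply at each urn. This is classical; the uniform case is in Van Assche (1987). The second is that a Dirichlet mean of total mass $\theta$ is also a Dirichlet mean of every smaller total mass, and this is the substance of the proof. For Beta laws it amounts to a known property of quotients of Gauss hypergeometric functions; see Küstner (2002). We prove it in general by letting the order of the transform decrease continuously and examining a first point of contact. Arguments of this kind are familiar from the theory of differential subordination (Miller and Mocanu (2000)).

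## 2. RESULTS

Let $\mathbb H$ be the open upper half-plane. All powers and logarithms are principal. For a real random variable $X$ and $q>0$, put
$$S_q(z)=E(z-X)^{-q},\qquad u_q(z)=-S_q'(z)/S_q(z),\qquad z\in\mathbb H .$$
For each $q$, the function $S_q$ determines the law of $X$, because
$$S_q(z)=\frac{e^{-i\pi q/2}}{\Gamma(q)}\int_0^\infty t^{q-1}e^{itz}\,Ee^{-itX}\,dt .$$

Let $\tau$ be a measure on $\mathbb R$ of total mass $m\in(0,\infty)$, and let $D_\tau$ be the Dirichlet process with parameter $\tau$. We use the following form of the Cifarelli–Regazzini identity. If $\varphi$ is a complex Borel function with $\operatorname{Re}\varphi\ge\delta>0$ and $\int\log(1+|\varphi|)\,d\tau<\infty$, then

$$E\Big(\int\varphi\,dD_\tau\Big)^{-m}=\exp\Big(-\int\log\varphi\,d\tau\Big).\tag{D}$$

To recall its proof, write $D_\tau=\gamma/\gamma(\mathbb R)$, where $\gamma$ is the gamma process with intensity $\tau$. Then compute $E\exp(-\int(\varphi/\delta-1)\,d\gamma)$ in two ways, using the independence of $D_\tau$ and $\gamma(\mathbb R)$.

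The mean $M_\tau=\int x\,dD_\tau(x)$ exists exactly when $\int\log(1+|x|)\,d\tau<\infty$ (Feigin and Tweedie (1989)). Let $\mathcal D_m$ be the set of laws of these means, as $\tau$ ranges over such measures of mass $m$. We write $X\in\mathcal D_m$ if the law of $X$ lies in this set. By (D), $X$ has the law of $M_\tau$ if and only if

$$S_m(z)=\exp\Big(-\int\log(z-x)\,\tau(dx)\Big),\qquad z\in\mathbb H.\tag{C}$$

In that case $u_m(z)=\int(z-x)^{-1}\tau(dx)$, so the law and $m$ determine $\tau$. If $X$ takes values in a closed interval, possibly unbounded, then $\tau$ is carried by that interval. Indeed, $u_m$ extends analytically, with real values, across the rest of the real axis.

Let $\lambda=EP$ be the expected distribution. Call a Borel function $g:\Omega\to[-\infty,\infty]$ *integrable* if $\int|g|\,dP<\infty$ almost surely. For such $g$, set
$$X(g)=\int g\,dP,\qquad X_\sigma=\frac1{P[\sigma]}\int_{[\sigma]}g\,dP .$$

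**Theorem 1.** *Assume* (S), *and let $g$ be integrable. Then there is a unique measure $\tau$ of total mass $\theta$ such that $X(g)$ has the law of $M_\tau$.*

The proof rests on the following property of Dirichlet means.

**Theorem 2.** *If $0<q<m$, then $\mathcal D_m\subset\mathcal D_q$.*

We begin by expressing membership in $\mathcal D_q$ as an inequality.

**Lemma 3.** *Let $\eta\ge0$, and suppose that*
$$\operatorname{Im}\big(S_q'(z)\overline{S_q(z)}\big)\ge0\qquad\text{for }\operatorname{Im}z>\eta.\tag{1}$$
*Then $S_q$ has no zero $z\in\mathbb H$ with $\operatorname{Im}z\ge\eta$, and there is a positive measure $\tau$ of mass $q$ such that*
$$u_q(z)=\int\frac{\tau(dx)}{z-i\eta-x},\qquad\operatorname{Im}z>\eta.\tag{2}$$
*Moreover, $X\in\mathcal D_q$ if and only if* (1) *holds with $\eta=0$. In particular, $\mathcal D_q$ is closed under weak convergence.*

*Proof.* Dominated convergence gives $(iy)^qS_q(iy)\to1$ and $iy\,u_q(iy)\to q$ as $y\to\infty$. In particular, $S_q$ is not identically zero. Away from its zeros, (1) says that $\operatorname{Im}u_q\le0$.

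Suppose $z_1\in\mathbb H$ is a zero of order $k$ with $\operatorname{Im}z_1\ge\eta$. Then $u_q(z_1+iy)=ik/y+O(1)$ as $y\downarrow0$, which contradicts (1). So there is no such zero.

Nevanlinna's theorem states that a holomorphic function $u$ on $\mathbb H$ with $\operatorname{Im}u\le0$ and $iy\,u(iy)\to q$ is the Cauchy transform of a positive measure of mass $q$. Applied to $u_q(\,\cdot+i\eta)$, it gives (2).

Now take $\eta=0$. By (2),
$$\frac d{dy}\log\big(y^q|S_q(iy)|\big)=\int\Big(\frac1y-\frac y{x^2+y^2}\Big)\tau(dx).$$
Integrating over $[1,\infty)$ gives $\frac12\int\log(1+x^2)\,d\tau=-\log|S_q(i)|<\infty$. The function $S_q(z)\exp\int\log(z-x)\,\tau(dx)$ has derivative zero and tends to 1 along the imaginary axis. Thus (C) holds with $m=q$. Conversely, (C) implies (1).

Finally, weak convergence of laws implies pointwise convergence of $S_q$ and $S_q'$, and so preserves (1). $\square$

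The next lemma is the main estimate. It controls the change in $\operatorname{Im}u_q$ when the order $q$ varies and the law of $X$ stays fixed.

**Lemma 4.** *Let $X$ be bounded, and suppose that* (1) *holds for given $q$ and $\eta$. If $y=\operatorname{Im}z-\eta>0$, then*
$$\operatorname{Im}\frac{\partial u_q}{\partial q}(z)\ \ge\ -2A\,|\operatorname{Im}u_q(z)|,\qquad\text{where }A=\int_0^\infty\Big|\frac{S_q(z+is)}{S_q(z)}\Big|\frac{ds}{y+s}.\tag{3}$$

*Proof.* We omit the subscript $q$ and put $\Psi(s)=S(z+is)/S(z)$. The constant $A$ is finite, since $|S(z+is)|\le(\operatorname{Im}z+s)^{-q}$. We first show that

$$-\frac{\partial u}{\partial q}(z)=\int_0^\infty\Psi(s)\,\big(u(z+is)-u(z)\big)\frac{ds}s .\tag{F}$$

For $\zeta,\xi\in\mathbb H$, we have
$$\int_0^\infty\Big[\Big(1+\frac{is}\zeta\Big)^{-q-1}-\Big(1+\frac{is}{\xi}\Big)^{-q}\Big]\frac{ds}s=\log\zeta-\log\xi-\frac1q .$$
For purely imaginary $\zeta,\xi$, this follows from Frullani's integral and $\int_0^\infty(1+s)^{-q-1}ds=1/q$. It extends to $\mathbb H\times\mathbb H$ by analytic continuation.

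Let $\zeta$ and $\xi$ be independent copies of $z-X$. They range over a compact subset of $\mathbb H$, so Fubini's theorem applies. The right side of (F), multiplied by $S(z)^2$, equals
$$\int_0^\infty\big[S(z+is)S'(z)-S'(z+is)S(z)\big]\frac{ds}s
=E\Big[\zeta^{-q-1}\xi^{-q}\big(q\log\zeta-q\log\xi-1\big)\Big].$$
Differentiating $u=qE\zeta^{-q-1}/E\xi^{-q}$ in $q$ shows that this is $-S(z)^2\,\partial u/\partial q$. This proves (F).

Let $\tau$ be the measure in (2), and put $b(x)=(z-i\eta-x)^{-1}$. Then $b$ is bounded, $\operatorname{Im}b<0$, and $u(z)=\int b\,d\tau$. From (2),
$$\Psi(s)=\exp\Big(-\int\log(1+isb)\,d\tau\Big),\qquad
\frac{u(z+is)-u(z)}s=-\int\frac{i\,b^2}{1+isb}\,d\tau .$$
Also $|b/(1+isb)|\le1/(y+s)$. Therefore (F) becomes

$$\frac{\partial u}{\partial q}(z)=\int b(x)^2J(x)\,\tau(dx),\qquad
J(x)=i\int_0^\infty\frac{\Psi(s)}{1+isb(x)}\,ds,\tag{4}$$

and $|b(x)J(x)|\le A$ for every $x$.

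We claim that $\operatorname{Im}J(x)\ge0$. Fix $x$, let $\nu=\tau+\delta_x$, and let $B=\int b\,dD_\nu$. Then $\operatorname{Im}B\le0$, and $\nu$ has mass $q+1$. For $\varepsilon>0$, identity (D) gives
$$
\begin{aligned}
i\int_0^\infty\exp\Big(-\int\log(1+s\varepsilon+isb)\,d\nu\Big)ds
&=E\int_0^\infty\big(1+is(B-i\varepsilon)\big)^{-q-1}\,i\,ds\\
&=\frac1q\,E\frac1{B-i\varepsilon}.
\end{aligned}
$$
The interchange is justified by $|1+is(B-i\varepsilon)|\ge1+s\varepsilon$. The last expression has positive imaginary part. Since $|1+s\varepsilon+isb|\ge|1+isb|$, the left side tends to $J(x)$ as $\varepsilon\downarrow0$, by dominated convergence. This proves the claim.

Now $b^2=|b|^2+2i\,b\operatorname{Im}b$. Hence
$$\operatorname{Im}(b^2J)\ \ge\ |b|^2\operatorname{Im}J-2|\operatorname{Im}b|\,|bJ|\ \ge\ -2A\,|\operatorname{Im}b| .$$
Integrate this against $\tau$, and use (4) and $\int|\operatorname{Im}b|\,d\tau=|\operatorname{Im}u(z)|$. The result is (3). $\square$

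*Proof of Theorem 2.* Let $X\in\mathcal D_m$. Truncating the identity function in $\int x\,dD_\tau$ exhibits $X$ as a weak limit of bounded members of $\mathcal D_m$. By Lemma 3, we may therefore assume that $X$ is bounded.

Fix $q_0\in(0,m)$ and $\varepsilon>0$. For $q\in[q_0,m]$, put
$$\eta(q)=\varepsilon(1+m-q),\qquad\Pi_q=\{z:\operatorname{Im}z\ge\eta(q)\}.$$
Call $q$ *good* if $\operatorname{Im}(S_q'\overline{S_q})>0$ throughout $\Pi_q$. By (C), $m$ is good. We will show that every $q\in[q_0,m]$ is good.

First consider large $z$, and write $w=1/z$. Since $S_q(z)=z^{-q}E(1-Xw)^{-q}$, we have
$$u_q(z)=qw+w^2k_q(w).$$
Here the functions $k_q$, $q\in[q_0,m]$, are holomorphic and uniformly bounded on a fixed disc about 0, and real on the real axis. It follows that $|\operatorname{Im}(w^2k_q(w))|\le C|w|\,|\operatorname{Im}w|$ near 0. Thus there is an $R$ such that $\operatorname{Im}(S_q'\overline{S_q})>0$ for all $q\in[q_0,m]$ and all $z\in\mathbb H$ with $|z|\ge R$. By compactness, the values of $q$ that are not good form a closed set.

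Suppose this set is nonempty. Let $p<m$ be its largest element. For $q\in(p,m]$, the number $q$ is good and $\Pi_q\supset\Pi_p$. Letting $q\downarrow p$, we see that $S_p$ satisfies (1) with $\eta=\eta(p)$.

By Lemma 3, $S_p$ has no zero on $\Pi_p$. Also, (2) holds for $u_p$ with a measure $\tau$ of mass $p$, so $\operatorname{Im}u_p<0$ in the interior of $\Pi_p$. Since $p$ is not good, there is a boundary point $z_0=x_0+i\eta(p)$ with $\operatorname{Im}u_p(z_0)=0$. The function $u_q(z)$ is smooth in $(q,z)$ near $(p,z_0)$.

We determine the signs of two derivatives at this point. By (2),
$$\frac{\partial}{\partial y}\operatorname{Im}u_p(z_0+iy)\Big|_{y=0}
=-\lim_{y\downarrow0}\int\frac{\tau(dx)}{(x-x_0)^2+y^2}<0.\tag{5}$$
Next, apply Lemma 4 at $z=z_0+iy$ and let $y\downarrow0$. We have $|\operatorname{Im}u_p(z)|=O(y)$. We also have $A=O(\log(1/y))$, because $S_p(z_0)\ne0$ and $|S_p(z+is)|\le(\varepsilon+s)^{-p}$. Therefore
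$$\operatorname{Im}\frac{\partial u_q}{\partial q}(z_0)\Big|_{q=p}\ge0.\tag{6}$$

Put $\phi(q)=\operatorname{Im}u_q(x_0+i\eta(q))$. Then $\phi(p)=0$. Since $\eta'=-\varepsilon$, inequalities (5) and (6) give $\phi'(p)>0$. So $\phi(q)>0$ for $q$ slightly larger than $p$. This is impossible, because such $q$ are good.

Hence $q_0$ is good for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives (1) for $S_{q_0}$ with $\eta=0$, and Lemma 3 shows that $X\in\mathcal D_{q_0}$. $\square$

If $M_\tau$ exists and $0<q\le m=\tau(\mathbb R)$, let $K_q\tau$ be the unique measure of mass $q$ whose Dirichlet mean has the law of $M_\tau$. Thus $K_m\tau=\tau$. For $q<m$, the measure $K_q\tau$ is found by Stieltjes inversion of $u_q$, where Euler's Beta integral gives
$$S_q(z)=\frac{e^{i\pi(m-q)/2}\,\Gamma(m)}{\Gamma(q)\Gamma(m-q)}\int_0^\infty t^{m-q-1}\exp\Big(-\int\log(z+it-x)\,\tau(dx)\Big)dt .$$
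Integrals of this type appear in Lijoi and Regazzini (2004). What Theorem 2 adds is that the inversion always produces a positive measure.

*Proof of Theorem 1.* We have
$$X_\sigma=V_\sigma X_{\sigma0}+(1-V_\sigma)X_{\sigma1},$$
and the three variables on the right are independent. Condition on $X_{\sigma0}$ and $X_{\sigma1}$, and apply (D) with a two-point measure. This gives

$$E(z-X_\sigma)^{-\theta_\sigma}=E(z-X_{\sigma0})^{-a_{\sigma0}}\cdot E(z-X_{\sigma1})^{-a_{\sigma1}}.\tag{P}$$

Suppose first that $g$ depends only on the first $n$ digits. If $|\sigma|=n$, then $X_\sigma$ is constant and belongs to every $\mathcal D_q$. Suppose inductively that $X_{\sigma j}\in\mathcal D_{\theta_{\sigma j}}$ for $j=0,1$. By (S) and Theorem 2, $X_{\sigma j}\in\mathcal D_{a_{\sigma j}}$. Then (P) and (C) show that $X_\sigma\in\mathcal D_{\theta_\sigma}$, the two parameters being added. On reaching the root, we obtain $X(g)\in\mathcal D_\theta$.

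A bounded $g$ is a limit in $L^1(\lambda)$ of functions $g_n$ of finitely many digits, and
$$E|X(g)-X(g_n)|\le\int|g-g_n|\,d\lambda .$$
For a general integrable $g$, the integrals of its truncations converge to $X(g)$ almost surely. Since $\mathcal D_\theta$ is weakly closed, $X(g)\in\mathcal D_\theta$ in all cases. Uniqueness of $\tau$ was noted after (C). $\square$

Every subtree inherits (S). So Theorem 1 and (P) give the following more explicit statement.

**Theorem 1a.** *Assume* (S), *and let $g$ be integrable. Each $X_\sigma$ has the law of $M_{\tau_\sigma}$ for a unique measure $\tau_\sigma$ of mass $\theta_\sigma$, and*

$$\tau_\sigma=K_{a_{\sigma0}}\tau_{\sigma0}+K_{a_{\sigma1}}\tau_{\sigma1}.\tag{R}$$

For a function of $n$ digits, (R) computes $\tau=\tau_\varnothing$ in $n$ stages, starting from point masses. Under the approximations just used, the measures $\tau$ converge weakly, since their masses are equal and their Cauchy transforms converge.

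The assumption in Theorem 1a cannot be weakened.

**Theorem 5.** *Suppose that $X_\rho\in\mathcal D_{\theta_\rho}$ for every word $\rho$ and every indicator $g$ of a cylinder. Then* (S) *holds.*

*Proof.* Let $\sigma\ne\varnothing$ have parent $\rho$ and sibling $\sigma'$. Let $g$ be the indicator of $[\sigma0]$. By (P), the transform of order $\theta_\rho$ of $X_\rho$ is
$$S(z)=z^{-a_{\sigma'}}E(z-V_\sigma)^{-a_\sigma}.$$
Consider the events $V_\sigma>1-\delta$ and $V_\sigma<\delta$. For small $\delta>0$ they give
$$|S(1+\delta)|\ge c\,\delta^{a_{\sigma1}-a_\sigma},\qquad
|S(-\delta)|\ge c\,\delta^{a_{\sigma0}-a_\sigma-a_{\sigma'}} .$$
By hypothesis, $S$ has the form (C), with $\tau$ carried by $[0,1]$. Hence $\log|S(1+\delta)|/\log(1/\delta)\to\tau\{1\}$ as $\delta\downarrow0$, and similarly at 0. It follows that
$$a_\sigma+a_{\sigma'}\ \ge\ \tau\{1\}+\tau\{0\}\ \ge\ 2a_\sigma+a_{\sigma'}-\theta_\sigma .$$
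This is (S). $\square$

We next record some consequences for the shape of the law.

**Corollary 6.** *Assume* (S), *let $g$ be integrable, and let $\tau$ be as in Theorem 1.*

*(a) If $\theta\ge1$ and $X(g)$ is not constant, then $X(g)$ has the density*
$$f(x)=\frac1\pi\sin\big(\pi\kappa(x,\infty)\big)\exp\Big(-\int\log|x-t|\,\kappa(dt)\Big),\qquad\kappa=K_1\tau.\tag{7}$$

*(b) If $\theta\ge2$, then the law of $X(g)$ is unimodal.*

*(c) For almost every sample of $n$ paths, Theorem 1 and parts* (a) *and* (b) *hold for the posterior law of $X(g)$, with $\theta+n$ in place of $\theta$.*

*Proof.* (a) The measure $\kappa$ is not a point mass, so it charges both $(-\infty,c]$ and $(c,\infty)$ for some $c$. Splitting $D_\kappa$ at $c$ writes $M_\kappa=VM'+(1-V)M''$, where $M'\le c<M''$ and $V$ is an independent Beta variable. Thus the law is absolutely continuous. Its density is $-\pi^{-1}\operatorname{Im}S_1(x+i0)$ almost everywhere, which is (7) by (C).

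(b) For $y>0$, let $f_y(x)=-\pi^{-1}\operatorname{Im}S_1(x+iy)$. This is the density of $X(g)$ plus an independent Cauchy variable of scale $y$. Since $S_1'=-S_2$, formula (C) gives
$$f_y'(x)=-\frac1\pi|S_2(x+iy)|\sin\psi(x),\qquad\psi(x)=\int\arg(x+iy-t)\,K_2\tau(dt).$$
The function $\psi$ decreases strictly from $2\pi$ to 0. So $f_y'$ changes sign exactly once. Weak limits of unimodal laws are unimodal, and we let $y\downarrow0$.

(c) The posterior is the Pólya tree with weights $a_\sigma+N_\sigma$, where $N_\sigma$ counts the observed paths in $[\sigma]$ (Mauldin, Sudderth and Williams (1992)). Since $N_\sigma=N_{\sigma0}+N_{\sigma1}$, condition (S) persists. For almost every sample, $g$ remains integrable. $\square$

The constant 2 in (b) is sharp. If $a_0=a_1<1$, then $P[0]$ has a U-shaped density.

We now consider the inverse problem. Order $\Omega$ lexicographically. When $a_{\sigma0}=a_{\sigma1}$ for all $\sigma$, a Pólya tree on the line centered at a distribution $F$ is the image of $P$ under the quantile function $g$ of $F$. Its mean is $X(g)$. We will see that the law of this mean determines $F$.

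Given a law $L$ on $\mathbb R$, put $L_\varnothing=L$. Suppose that $L_\sigma$ has been defined and lies in $\mathcal D_{\theta_\sigma}$. Write its parameter as $\tau'+\tau''$, where $\tau'$ has mass $a_{\sigma0}$ and lies to the left of $\tau''$. An atom is divided if necessary, and this decomposition is unique. Let $L_{\sigma0}$ and $L_{\sigma1}$ be the laws of $M_{\tau'}$ and $M_{\tau''}$. We say that $L$ *splits indefinitely* if $L_\sigma\in\mathcal D_{\theta_\sigma}$ at every step.

**Theorem 7.** *Assume* (S), *and suppose that $\lambda$ has no atoms.*

*(a) If $g$ is nondecreasing and integrable, then the law $L$ of $X(g)$ splits indefinitely. For $\lambda$-almost every $\omega$, the laws $L_{\omega_1\cdots\omega_n}$ converge weakly to the point mass at $g(\omega)$. In particular, $L$ determines $g$ almost everywhere.*

*(b) Every compactly supported law that splits indefinitely is the law of $X(g)$ for a bounded nondecreasing $g$.*

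*Proof.* (a) Since $g$ is nondecreasing, there is a real $c$ with $X_{\sigma0}\le c\le X_{\sigma1}$. The two terms in (R) are therefore carried by $(-\infty,c]$ and $[c,\infty)$. They must be $\tau'$ and $\tau''$. By induction, $L_\sigma$ is the law of $X_\sigma$ for every $\sigma$.

Now $X_\sigma$ lies between the infimum and the supremum of $g$ on $[\sigma]$. The asserted convergence thus holds wherever $g$ is finite and continuous. The remaining points form a countable set, which is $\lambda$-null.

(b) Let $I_\sigma$ be the smallest closed interval carrying $L_\sigma$. Both $I_{\sigma0}$ and $I_{\sigma1}$ lie in $I_\sigma$, and $\max I_{\sigma0}\le\min I_{\sigma1}$. Define
$$g(\omega)=\lim_n\min I_{\omega_1\cdots\omega_n}.$$
This function is bounded and nondecreasing, and it maps $[\sigma]$ into $I_\sigma$.

For $|\sigma|=n$, take independent variables $Y_\sigma$ with laws $L_\sigma$, independent of $P$. The computation giving (P) shows, one level at a time, that $\sum_{|\sigma|=n}P[\sigma]Y_\sigma$ has law $L$. Moreover,
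$$E\Big|X(g)-\sum_{|\sigma|=n}P[\sigma]Y_\sigma\Big|\le\sum_{|\sigma|=n}\lambda[\sigma]\,|I_\sigma|\le|I_\varnothing|\max_{|\sigma|=n}\lambda[\sigma].$$
The right side tends to 0, because $\lambda$ has no atoms. Hence $X(g)$ has law $L$. $\square$

## 3. APPLICATION

Let all weights be 1, and regard $P$ as a random distribution on $[0,1]$. We determine the law of its first moment $X=\int_0^1x\,dP(x)$. For a measure $\kappa$ on $[0,1]$, let $\kappa^-$ and $\kappa^+$ be its images under $x\mapsto x/2$ and $x\mapsto(1+x)/2$.

**Theorem 8.** *There is exactly one probability measure $\kappa$ on $[0,1]$ with*
$$\kappa=K_1(\kappa^-+\kappa^+).\tag{8}$$
*The first moment $X$ has the law of $M_\kappa$, and its density is given almost everywhere by* (7). *This density has a version $f$ that is infinitely differentiable on $\mathbb R$, symmetric about $1/2$, strictly increasing on $[0,1/2]$, and analytic at no point of $[0,1]$. As $x\downarrow0$,*
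$$\log f(x)\sim-\frac{(\log x)^2}{2\log2}.\tag{9}$$

Smoothness criteria for solutions of general stochastic fixed point equations are given by Leckey (2019). Here a direct argument is available. The proof of nonanalyticity follows the idea of Fabius (1966).

*Proof.* The two subtrees below the root are independent copies of the whole tree. Hence
$$X=U\,\frac{X'}2+(1-U)\,\frac{1+X''}2,\tag{10}$$
where $U$ is uniform on $[0,1]$, the variables $X',X''$ have the law of $X$, and all three are independent. As a map on laws on $[0,1]$, the right side of (10) contracts the Wasserstein distance $W_1$ by a factor $1/2$. So (10) characterizes the law of $X$.

By Theorems 1 and 2, $X$ has the law of $M_\kappa$ for a unique probability measure $\kappa$ on $[0,1]$. By (P) and (C), equation (8) says precisely that the law of $M_\kappa$ satisfies (10). This proves the assertions about $\kappa$, and Corollary 6 gives (7). Exchanging the two colors shows that $X$ and $1-X$ have the same law.

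Let $F(\varepsilon)$ be the probability that $X<\varepsilon$. It is positive for every $\varepsilon>0$, since $P$ can put nearly all of its mass in any given dyadic interval. If $\varepsilon\le1/4$ and $X<\varepsilon$, then (10) forces $1-U<2\varepsilon$ and $X'<4\varepsilon$. Thus $F(\varepsilon)\le2\varepsilon F(4\varepsilon)$, and all negative moments of $X$ are finite. Consequently
$$w(s)=E(s+X)^{-1}$$
is positive and infinitely differentiable on $[0,\infty)$, and analytic on $(0,\infty)$. Extend it smoothly to $\mathbb R$.

Given $X'$ and $X''$, the variable $X$ is uniform on $[X'/2,(1+X'')/2]$. So its density has a version satisfying
$$f(x)=2\int_0^{2x}w(1-t)f(t)\,dt,\qquad0\le x\le1/2,$$
with $f(x)=f(1-x)$ and $f=0$ outside $[0,1]$. This version is continuous on $\mathbb R$ and positive on $(0,1)$. Differentiating, and using symmetry, we obtain
$$f'(x)=4w(1-2x)f(2x)-4w(2x-1)f(2x-1),\qquad x\in\mathbb R.\tag{11}$$
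By induction, $f$ is infinitely differentiable. On $(0,1/2)$ only the first term of (11) is present, so $f$ is strictly increasing there.

All derivatives of $f$ vanish at 0 and 1. By (11), $f'$ and all its derivatives vanish at $1/2$. Since $f$ is not locally constant at these three points, it is not analytic at them.

If $f$ is analytic at $x\in(0,1/2)$, then (11) shows that it is analytic at $2x$. If it is analytic at $x\in(1/2,1)$, then it is analytic at $2x-1$. Every dyadic rational in $(0,1)$ is carried to $1/2$ by finitely many such steps. Thus $f$ is analytic at no dyadic rational of $[0,1]$. As the set of points of analyticity is open, it does not meet $[0,1]$.

Finally, there are constants with $0<c_1\le4w\le c_2$ on $[0,1]$. For $0<x\le1/4$ and $1<r<2$, integrating (11) and using monotonicity gives
$$c_1(1-r/2)\,x\,f(rx)\ \le\ f(x)\ \le\ c_2\,x\,f(2x).$$
Iterate each inequality until the argument exceeds $1/4$. This yields
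$$-\frac{(\log x)^2}{2\log r}+O(|\log x|)\ \le\ \log f(x)\ \le\ -\frac{(\log x)^2}{2\log2}+O(|\log x|).$$
Letting $r\uparrow2$ proves (9). $\square$

The variance found by Mauldin and Williams can be read off from (8). If $\tau$ has mass $m$, the variance of $M_\tau$ is the variance of $\tau/m$ divided by $m+1$. So if $X$ has variance $v$, then $\kappa$ has variance $2v$ and $(\kappa^-+\kappa^+)/2$ has variance $3v$. Computing the latter directly gives $3v=1/16+v/2$, that is, $v=1/40$.
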